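# Robust static anti-windup with scenario-dependent multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scenario design of static anti-windup gains due to Formentin, Dabbene, Tempo, Zaccarian and Savaresi, every sampled plant has its own Lyapunov matrix, but all plants share one sector multiplier. We ask what it costs to give each plant its own multiplier as well. We fix the number of inputs and the controller order, and assume that some gain can be certified for almost every plant. With one input, the design remains convex at each performance level, and the sample size remains independent of the plant size $n$. With two or more inputs, both properties are lost. For the global sector condition, the best sampling algorithm then needs $\Theta(\epsilon^{-1}\ln(n/(\epsilon\delta)))$ samples in the worst case, for accuracy $\epsilon$ and confidence $1-\delta$. The lower bound also holds for the regional sector condition. In the global case we also consider a weaker goal, namely well-posedness and stability of every saturation mode. For this goal $O(\epsilon^{-1}\ln(1/\delta))$ samples suffice with two inputs, but the larger rate returns with three. An example with the global condition shows that sharing the multiplier can worsen the true $\mathcal L_2$ gain by an arbitrary factor.

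## I. Introduction

Static anti-windup compensation feeds the excess of saturation back into a linear controller through a constant gain $D_{aw}$. For a known plant, this gain can be computed from linear matrix inequalities (LMIs), using a global or a regional sector condition [1]–[3]. The LMIs contain a Lyapunov matrix and a diagonal multiplier $U$, and they become linear after the substitution $X=D_{aw}U$.

For an uncertain plant, the scenario approach [4], [5] imposes such constraints on finitely many random samples. Building on [6], Formentin et al. [7] introduced the *scenario with certificates* (SwC), in which the variables that only prove a property may differ among samples. These variables do not enter the sample bound, which is therefore independent of the plant order.

The multiplier has two roles in [7]. In analysis it is a certificate. In synthesis it is shared by all samples, so that $D_{aw}=XU^{-1}$ is a single gain. Synthesis thus optimizes a more conservative criterion than the one used to assess its result. This raises the question studied here: *can the multiplier be a certificate in synthesis too, without losing the sample bound?*

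The answer depends on the number $n_u$ of inputs. The table summarizes it for the global sector condition, with $n_u$ and the controller order fixed, when some gain is certified for almost every plant. *Integrity* means well-posedness and stability of every saturation mode, and involves no Lyapunov function or multiplier.

| Required of the gain | $n_u=1$ | $n_u=2$ | $n_u\ge3$ |
|---|---|---|---|
| LMI certificate | $O(\frac1\epsilon\ln\frac1\delta)$ | $\Theta(\frac1\epsilon\ln\frac n{\epsilon\delta})$ | $\Theta(\frac1\epsilon\ln\frac n{\epsilon\delta})$ |
| Integrity | $O(\frac1\epsilon\ln\frac1\delta)$ | $O(\frac1\epsilon\ln\frac1\delta)$ | $\Theta(\frac1\epsilon\ln\frac n{\epsilon\delta})$ |

The lower bounds are the main contribution. They apply to every algorithm that accesses the uncertainty only through samples, whatever its computing power.

Nonconvex scenario theory [8], [9] bounds the risk through the number of samples that determine the solution, which in general is known only afterwards. A priori upper bounds from statistical learning theory appear in [10], [11]. Those of [11] cover bilinear matrix inequalities, but all variables, including the Lyapunov matrix, are shared and counted. Bousquet et al. [12] showed by a coupon-collector argument that a large Helly-type number forces a logarithmic loss in proper learning, and we adapt that argument. To our knowledge, its realization by saturated loops and the thresholds in the table are new.

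The first part of the paper (Section II) collects the probabilistic tools. The second part proves the upper bounds (Section III) and the lower bounds (Section IV). Section V gives an example.

### Notation

- $\mathrm{He}(X)=X+X^*$, $X_{[k]}$ is the $k$th row of $X$, and $e_k$ is the $k$th unit vector.
- $\zeta$ is the Laplace variable and $\mathrm i$ is the imaginary unit.
- A *multiplier* is a positive diagonal matrix.
- A *P-matrix* is a matrix whose principal minors are all positive.

The usual measurability assumptions of scenario theory are in force throughout.

## II. Sample bounds for scenario design

Each scenario $q$ accepts or rejects a design. We write $\mathrm{Viol}$ for the probability that a fresh scenario rejects the design computed from $N$ independent samples. Let
$$\mathrm B(N,\epsilon,d)=\sum_{k=0}^{d-1}\binom Nk\epsilon^k(1-\epsilon)^{N-k}.$$
By [13], $\mathrm B(N,\epsilon,d)\le\delta$ whenever $N\ge\frac{\mathrm e}{(\mathrm e-1)\epsilon}\left(\ln\frac1\delta+d-1\right)$.

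### A. Convex constraints

**Proposition 1** ([9, Theorem 1 and Section 2.5]). *Suppose that a rule selects, for every finite sample, the first design in a fixed total order that all the samples accept. If almost surely at most $k<N$ of the $N$ samples already produce the same design, then $\Pr\{\mathrm{Viol}>\epsilon\}\le\mathrm B(N,\epsilon,k+1)$.*

Strict LMIs define open sets, on which minima need not exist. The next lemma handles this.

**Lemma 1.** *Let $\mathcal O_1(q)\subset\mathcal O_2(q)\subset\cdots$ be open convex subsets of $\mathbb R^d$. Assume that almost surely, for every finite sample, the sampled sets have a common point at some level. There is a rule that returns the least such level $\hat k$ and a point $\hat\theta$ such that*
$$\Pr\big\{\Pr\nolimits_q\{\hat\theta\notin\mathcal O_{\hat k}(q)\}>\epsilon\big\}\le\mathrm B(N,\epsilon,2d+3).$$
*If there is only one level, the bound is $\mathrm B(N,\epsilon,d+2)$.*

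*Proof.* Say that $q$ accepts $(k,\theta,r)$, with $r>0$, if the $\ell_1$ ball of center $\theta$ and radius $r$ lies in the closure of $\mathcal O_k(q)$. This implies $\theta\in\mathcal O_k(q)$. Minimize first $k$ and then $|\theta|^2+r+1/r$. The second cost is strictly convex with compact sublevel sets, and the constraints are closed and convex, so the minimizer exists and is unique.

If $\hat k>1$, Helly's theorem gives at most $d+1$ samples that exclude level $\hat k-1$. At level $\hat k$, apply Helly's theorem in $\mathbb R^{d+1}$ to the constraints and to the set where the cost is below its optimum. This gives at most $d+1$ samples with the same optimum, hence the same minimizer. Proposition 1 applies. ∎

The one-level bound also follows from [5] by adding an epigraph variable.

### B. Semialgebraic constraints

**Proposition 2.** *(i) Suppose that the designs $\theta\in\mathbb R^d$ accepted by each scenario are described by sign conditions on at most $T$ polynomials of degree at most $T$. For $N\ge\max\{d,8/\epsilon\}$, the probability that some design accepted by all samples has $\mathrm{Viol}>\epsilon$ is at most*
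$$2\,(16\mathrm eNT^2/d)^d\,2^{-\epsilon N/2}.$$

*(ii) Consider a formula with $d$ free variables, two blocks of $k_1,k_2\ge1$ quantified variables, and at most $t\ge2$ polynomials of degree at most $t$. It has a description as in (i) with $\ln T=O(dk_1k_2\ln t)$.*

Part (i) combines the bound of Blumer et al. [14] with Warren's count of sign patterns, as in Goldberg and Jerrum [15]. Part (ii) is Renegar's quantifier elimination theorem [16].

### C. A lower bound

The next lemma is the coupon-collector argument of [12], with several labels in each scenario.

**Lemma 2.** *Let $m\ge1$, $\epsilon\le1/25$, $\delta\le1/4$ and $\nu=\lceil m/(4\epsilon)\rceil$. Consider between one and eleven scenarios, called gates, and a scenario $q_J$ for each $J\subset\{1,\dots,\nu\}$ with $1\le|J|\le m$. Assume:*

**(G)** *For each design accepted by all gates, there is a label $j$ such that every $q_J$ with $j\in J$ rejects that design.*

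*Let $\Pi_i$ be the following distribution. With probability $1/2$, draw a gate uniformly. Otherwise, draw $m$ independent uniform labels different from $i$, and return $q_J$ for the set $J$ that they form. Any algorithm with $\Pr\{\mathrm{Viol}>\epsilon\}\le\delta$ under each of $\Pi_1,\dots,\Pi_\nu$ uses*
$$N\ge\frac1{6\epsilon}\ln\frac m{20\epsilon\delta}.\tag{1}$$

*Proof.* A design rejected by a gate has $\mathrm{Viol}\ge1/22>\epsilon$. Any other design has a label $j$ given by (G). If $j\ne i$, then, since $m\le\nu-1$,
$$\mathrm{Viol}\ge\tfrac12\Big(1-\big(1-\tfrac1{\nu-1}\big)^m\Big)\ge\frac m{4(\nu-1)}>\epsilon .$$
A successful algorithm therefore identifies $i$.

Choose $i$ uniformly. Give the algorithm the $m$ labels of every sample, drawing them even when the sample is a gate. This can only help it. Given these data, $i$ is uniform among the unseen labels. Let $V$ count the unseen labels other than $i$. The error probability is at least $\frac12\Pr\{V\ge1\}$.

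Since $1-\frac2{\nu-1}\le(1-\frac1{\nu-1})^2$, we have $\mathbb EV^2\le\mathbb EV+(\mathbb EV)^2$. The Cauchy–Schwarz inequality gives $2\delta\ge\mathbb EV/(1+\mathbb EV)$, and so
$$4\delta\ge\mathbb EV=(\nu-1)\big(1-\tfrac1{\nu-1}\big)^{Nm}\ge(\nu-1)\mathrm e^{-Nm/(\nu-2)}.$$
Finally, $\nu\ge7$ gives $\nu-2\ge m/(6\epsilon)$ and $\nu-1\ge m/(5\epsilon)$. ∎

## III. Anti-windup compensator design

As in [7], consider the plant and controller
$$\begin{aligned}\dot x_p&=A_px_p+B_{p,u}\sigma+B_{p,w}w, &\dot x_c&=A_cx_c+B_{c,y}y+B_{c,w}w+v_1,\\ y&=C_{p,y}x_p+D_{p,yu}\sigma+D_{p,yw}w, &u&=C_cx_c+D_{c,y}y+D_{c,w}w+v_2,\\ z&=C_{p,z}x_p+D_{p,zu}\sigma+D_{p,zw}w.\end{aligned}$$
The plant matrices depend on $q$, and the controller is known and has order $n_c$. We assume that $E(q)=I-D_{c,y}D_{p,yu}(q)$ is invertible. The *size* of a plant is the largest of the dimensions of $x_p$, $w$ and $z$.

The input $\sigma=\mathrm{sat}(u)\in\mathbb R^{n_u}$ has saturation levels $\bar u_k$. The anti-windup signal is $v=D_{aw}p$, where $p=\mathrm{dz}(u)=u-\sigma$. It is convenient to represent the gain by
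$$K=\begin{bmatrix}K_1\\K_2\end{bmatrix}=\begin{bmatrix}0\\I\end{bmatrix}-D_{aw}.$$
Since $v_1=-K_1p$ and $v_2-p=-K_2p$, the closed loop reads
$$\dot x=Ax+BKp+B_ww,\quad\sigma=Cx+DKp+D_ww,\quad z=C_zx+D_zKp+D_{zw}w.\tag{2}$$
These matrices depend on $q$ but not on $K$, and $-DK=E^{-1}K_2$.

For $\gamma>0$ and $s\in(0,\infty]$, the conditions of [7] become
$$\mathrm{He}\begin{bmatrix}AQ&BZ+Y^T&B_w&0\\CQ&DZ&D_w&0\\0&0&-I/2&0\\C_zQ&D_zZ&D_{zw}&-\gamma^2I/2\end{bmatrix}<0,\quad Q>0,\quad Y_{[k]}Q^{-1}Y_{[k]}^T\le\frac{\bar u_k^2}{s^2}\ \ \forall k,\tag{3}$$
with $Z=KU$. Finite $s$ is the *regional* case. The *global* case is $s=\infty$, which means $Y=0$.

Let $\mathcal Z(q)$ be the set of $Z$ for which (3) has a solution $(Q,Y)$. It is open and convex. We say that $K$ is *certified* for $q$ if $KU\in\mathcal Z(q)$ for some multiplier $U$. The loop is then well posed, and its zero-state response satisfies $\|z\|_2\le\gamma\|w\|_2$ whenever $\|w\|_2\le s$ [1], [3].

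The synthesis of [7] uses one $U$ for all samples. We study instead
$$\text{find }K\text{ and multipliers }U_1,\dots,U_N\text{ such that }KU_i\in\mathcal Z(q^{(i)}),\quad i=1,\dots,N.\tag{4}$$

We use the following form of the Kalman–Yakubovich–Popov lemma.

**Proposition 3** ([17]). *The inequality $\mathrm{He}\begin{bmatrix}AQ&\mathcal B\\\mathcal CQ&\mathcal D\end{bmatrix}<0$ has a solution $Q>0$ if and only if $A$ is Hurwitz and*
$$\mathrm{He}\big[\mathcal C(\mathrm i\omega I-A)^{-1}\mathcal B+\mathcal D\big]<0\quad\text{for all }\omega\in[0,\infty].\tag{5}$$

For $\mathcal I\subset\{1,\dots,n_u\}$, *mode* $\mathcal I$ is the linear system obtained from (2) by setting $w=0$, $\sigma_k=0$ for $k\in\mathcal I$, and $p_k=0$ for $k\notin\mathcal I$. It governs small deviations while exactly the inputs in $\mathcal I$ saturate. We say that $K$ has *integrity* for $q$ if $-DK$ is a P-matrix, which is the well-posedness test for the algebraic loop [3], and every mode is exponentially stable.

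A global certificate implies integrity. Indeed, $\mathrm{He}(-DKU)>0$ gives the P-matrix property. The first two block rows and columns of (3) give $\frac d{dt}x^TQ^{-1}x+2p^TU^{-1}\sigma<0$ for $x\ne0$, and $p^TU^{-1}\sigma=0$ in every mode.

Call a distribution of plants *admissible* if some gain is certified for almost every plant. Let $N_{\rm cert}$ be the least number of samples with which some algorithm returns, with confidence $1-\delta$, a gain that is certified with probability at least $1-\epsilon$. The algorithm sees only the controller and the samples. It must succeed for every controller of order $n_c$ and every admissible distribution of plants of size at most $n$. For $s=\infty$, define $N_{\rm int}$ in the same way, but require only integrity of the returned gain. Thus $N_{\rm int}\le N_{\rm cert}$.

**Theorem 1** (Sample complexity). *Let $\gamma>0$, $n\ge\max\{8,n_u\}$, $\epsilon\le1/25$ and $\delta\le1/4$. The following hold, with constants depending only on $n_u$ and $n_c$.*

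*(a) If $n_u=1$, then $N_{\rm cert}=O(\frac1\epsilon\ln\frac1\delta)$ for every $s$.*

*(b) If $n_u\ge2$, then $N_{\rm cert}=\Omega(\frac1\epsilon\ln\frac n{\epsilon\delta})$ for every $s$, and this order is attained for $s=\infty$.*

*(c) For $s=\infty$, $N_{\rm int}=O(\frac1\epsilon\ln\frac1\delta)$ if $n_u\le2$, and $N_{\rm int}=\Theta(\frac1\epsilon\ln\frac n{\epsilon\delta})$ if $n_u\ge3$.*

Theorem 1 follows from Theorems 2–6 below.

### A. One input

**Theorem 2** (Single-input synthesis). *Let $n_u=1$ and $s\in(0,\infty]$. For fixed $\gamma$, problem (4) is equivalent to an LMI problem.*

*Fix levels $\gamma_1<\gamma_2<\cdots$, and assume that (4) is almost surely feasible at some level for every finite sample. There is a rule that returns the least feasible level and a gain. With confidence $1-\mathrm B(N,\epsilon,2n_c+3)$, the gain is certified at that level with probability at least $1-\epsilon$. For one prescribed level, the confidence is $1-\mathrm B(N,\epsilon,n_c+2)$.*

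*Proof.* Write the last constraint of (3) in Schur complement form, and divide all constraints by the scalar $U$. They become linear in $(K,Q/U,Y/U,1/U)$.

The certified gains form the cone generated by $\mathcal Z(q)$. This cone is open and convex, and it grows with $\gamma$. The inequality $DZ<0$ forces $K_2$ to have the sign of $E(q)$, and feasibility makes this sign almost surely constant. Normalize $K_2=\pm1$ accordingly, and apply Lemma 1 to $\theta=K_1\in\mathbb R^{n_c}$. ∎

For comparison, the bound of [7], with a shared multiplier and optimized $\gamma$, is $\mathrm B(N,\epsilon,n_c+3)$.

### B. Several inputs

**Theorem 3** (Guarantee for every feasible point). *There is a constant $c=c(n_u,n_c)$ with the following property. Let the plants have size at most $n$, where $n\ge2$, and let*
$$N\ge\frac c\epsilon\Big(\ln\frac1{\epsilon\delta}+\Lambda\Big),\qquad\Lambda=\begin{cases}\ln n,&s=\infty,\\ n^2\ln n,&s<\infty.\end{cases}$$
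*With confidence $1-\delta$, every pair $(K,\gamma)$ feasible for (4) is certified with probability at least $1-\epsilon$.*

*Proof.* Take $\theta=(K,\gamma)$, whose dimension $d$ depends only on $n_u$ and $n_c$.

Let $s=\infty$. If $A$ is not Hurwitz, nothing is certified. Otherwise, Proposition 3 eliminates $Q$. Multiply (5) by $|\det(\mathrm i\omega I-A)|^2$ and test definiteness by leading principal minors, treating $\omega=\infty$ separately. Certification becomes a formula of the form $\exists U\,\forall\omega$, with $O(n)$ polynomials of degree $O(n^2)$. Proposition 2(ii) gives $\ln T=O(\ln n)$.

For finite $s$, quantify existentially over the $O(n^2)$ entries of $(Q,Y,U)$. The same tests, with one more determinant for each row of $Y$, give $\ln T=O(n^2\ln n)$.

Now apply Proposition 2(i), using $d\ln(N/d)\le\epsilon N/8+d\ln(8/\epsilon)$. ∎

### C. Integrity with two inputs

**Theorem 4** (Convex design for integrity). *Let $n_u=2$ and $s=\infty$, and let the distribution be admissible. There is a convex design which, with confidence $1-\mathrm B(N-1,\epsilon,2n_c+6)$, returns a gain that has integrity with probability at least $1-\epsilon$.*

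*Proof.* Let $K^\star$ be certified almost surely, and let $q_0$ be the first sample. Put $H_q=-C(\zeta I-A)^{-1}B-D$, and define the open convex set
$$\mathcal O(q)=\big\{K\in\mathcal Z(q_0):\ \mathrm{Re}\,(H_q(\mathrm i\omega)K)_{kk}>0\ \text{ for }k=1,2,\ \omega\in[0,\infty]\big\}.$$
By (5), $K^\star$ satisfies the two scalar conditions for almost every $q$. They are unaffected by positive scaling of the columns. Hence $K^\star U_0\in\mathcal O(q)$ almost surely, where $U_0$ certifies $K^\star$ for $q_0$. Apply Lemma 1 to the other $N-1$ samples, with $d=2n_c+4$.

It remains to show that $K\in\mathcal O(q)$ has integrity for $q$ when $K^\star$ is certified for $q$.

- The diagonal of $-DK=E(q)^{-1}K_2$ is positive. Both $K$ and $K^\star$ are certified for $q_0$, so $\det K_2$ and $\det K_2^\star$ have the same sign. This is also the sign of $\det E(q)$. Thus $-DK$ is a P-matrix.
- Mode $\emptyset$ is stable because $A$ is Hurwitz.
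- Mode $\{k\}$ has characteristic polynomial proportional to $\det(\zeta I-A)\,(H_qK)_{kk}$. The second factor has positive real part in the closed right half-plane, so the mode is stable.
- Mode $\{1,2\}$ is block triangular, with blocks $A_p(q)$ and $A_c-K_1K_2^{-1}C_c$. The first is Hurwitz because $K^\star$ has integrity for $q$. The second is Hurwitz because $K$ has integrity for $q_0$. ∎

## IV. Lower bounds

We now construct plants that satisfy the assumptions of Lemma 2. The gates confine the gain to one side of a curve. Candidate gains lie along that curve, and each resonance of a plant excludes one short arc. The use of auxiliary plants to confine a gain is familiar from NP-hardness proofs [18], [19].

### A. Building blocks

Let $S$ be a stable, proper, real rational square matrix. We say that a real matrix $M$ *passes* $S$ if, for some multiplier $U$,
$$\mathrm{He}\,[S(\mathrm i\omega)MU]>0\quad\text{for all }\omega\in[0,\infty].$$
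The inequality then holds in the whole closed right half-plane, so $S^{-1}$ is proper and stable. If $S$ is constant, passing implies that $SM$ is a P-matrix.

Throughout this section the controller is $\dot x_c=-x_c+v_1$, $u=-y+v_2$. With $S$ we associate a minimal realization of the stable plant
$$y=(S^{-1}-I)\sigma+\kappa w,\qquad z=(\kappa_0/\kappa)\,\sigma.\tag{6}$$
Its order is the McMillan degree of $S$. The closed loop satisfies $\sigma=-S(K_2p+\kappa w)$, and $A$ is Hurwitz.

**Lemma 3** (Realization). *Fix $s$, $\gamma$, and a finite nonempty set of matrices $M$ that pass $S$. There are $\kappa_0,\kappa>0$ such that, for the plant (6):*

*(i) for each of these matrices, the gain $K_1=0$, $K_2=M$ is certified;*

*(ii) if any gain $K$ is certified, then $K_2$ passes $S$.*

*Proof.* (i) First let $\kappa=1$ and $Y=0$. Proposition 3 gives $(Q,Z)$ making the first two block rows and columns of (3) negative definite. Multiplying $(Q,Z)$ by a large number extends this to the first three. Taking $\kappa_0$ small extends it to all four. For any other $\kappa$, the pair $(\kappa^2Q,\kappa^2Z)$ works, by congruence with $\mathrm{diag}(\kappa I,\kappa I,I,I)$.

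(ii) Put $R_\omega=C(\mathrm i\omega I-A)^{-1}$, which does not depend on $\kappa$. Dropping the $z$ block in (5) and taking a Schur complement gives
$$\mathrm{He}(SK_2U)>\kappa^2SS^*+\mathrm{He}(R_\omega Y^T).\tag{7}$$
This settles $s=\infty$.

For finite $s$, let $W$ be the observability Gramian of $(C,A)$. Blocks one and four of (3) give $Q^{-1}\ge(\kappa_0/(\kappa\gamma))^2W$. The matrix $R_\omega$ is bounded and vanishes on $\ker W$, so $|R_\omega\xi|\le c|W^{1/2}\xi|$ for a constant $c$. Therefore
$$\|R_\omega Y^T\|\le c\,\|W^{1/2}Q^{1/2}\|\,\|Q^{-1/2}Y^T\|\le c\,\frac{\kappa\gamma}{\kappa_0}\,\frac{|\bar u|}s .$$
Since $SS^*$ is uniformly positive definite, the right side of (7) is positive definite for large $\kappa$, independently of $K$. ∎

The next lemma enforces a linear inequality on one column of $M$, or on one row of $M^{-1}$.

**Lemma 4** (Constant gates). *Let $M_0$ be invertible of size $r\ge2$. Let $\ell_0$ be a row vector such that the $k$th entry of $\ell_0M_0$ is nonnegative and its other entries are nonzero. There are neighborhoods of $\ell_0$ and $M_0$ with the following property. For each $\ell$ in the first, there is a constant matrix $S_\ell$, with $\det(S_\ell M_0)>0$, such that:*

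*(i) each $M$ in the second neighborhood with $\ell Me_k>0$ passes $S_\ell$;*

*(ii) every matrix $M$ for which $S_\ell M$ is a P-matrix satisfies $\ell Me_k>0$.*

*The same holds with $\ell_0M_0^{-T}$ in place of $\ell_0M_0$, and $\ell M^{-T}e_k$ in place of $\ell Me_k$.*

*Proof.* Assume $k=1$ and write $\ell_0M_0=(c,\ g^T)$. Let $S_\ell$ have first row $\ell$ and remaining rows $[-g\ \ I]M_0^{-1}$. Then (ii) is immediate. For $(\ell,M)$ near $(\ell_0,M_0)$, the matrix $G=S_\ell M$ is near $\begin{bmatrix}c&g^T\\-g&I\end{bmatrix}$, whose determinant is $c+|g|^2>0$.

Take $U_{11}=1$ and $U_{ll}=-G_{l1}/G_{1l}$ for $l>1$, so that $U$ is near $I$. Then $\mathrm{He}(GU)$ is block diagonal, with one block equal to $2\ell Me_1$ and the other near $2I$. This proves (i).

For the last statement, apply the above to $M_0^{-T}$ and use $S_\ell^{-T}$. The map $G\mapsto G^{-T}$ preserves P-matrices, and $\mathrm{He}(GU)>0$ is equivalent to $\mathrm{He}(G^{-T}U^{-1})>0$. ∎

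Finally, we place several matrices in one plant. Given real $r\times r$ matrices $S_0;S_1,\dots,S_m$ and $\mu>0$, define their *resonator bank* by
$$S=\frac{S_0+\sum_{j=1}^m\psi_jS_j}{1+\sum_{j=1}^m\psi_j},\qquad\psi_j(\zeta)=\frac{\mu\zeta}{\zeta^2+j^2}.$$
Let $\Gamma$ be the circle $\{\phi\in\mathbb C:\mathrm{Re}\,\phi=|\phi|^2\}$.

**Lemma 5** (Resonator banks). *The matrix $S$ is stable and has degree at most $2rm$. Moreover, $S(\infty)=S_0$ and $S(\mathrm ij)=S_j$.*

*(i) Suppose that one multiplier $U$ gives $\mathrm{He}[((1-\phi)S_0+\phi S_j)MU]>0$ for all $j\ge1$ and $\phi\in\Gamma$. Then $M$ passes $S$ for all small $\mu$.*

*(ii) If $(S_0M)_{11}>0>(S_jM)_{11}$ for some $j$, then $(SM)_{11}$ has a zero in the open right half-plane, for every $\mu$.*

*Proof.* Each $\psi_j$ has positive real part in the open right half-plane and is imaginary on the imaginary axis. The entries of $S$ have a common denominator of degree $2m$. The first assertions follow.

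(i) At any frequency, all the $\psi_l$ except at most one, say $\psi_j$, are $O(\mu)$, uniformly in $\omega$. Also $|1+\sum_l\psi_l|\ge1$. Hence $S(\mathrm i\omega)$ is within $O(\mu)$ of $(1-\phi)S_0+\phi S_j$, where $\phi=\psi_j/(1+\psi_j)\in\Gamma$. Compactness of $\Gamma$ gives the claim.

(ii) Put $c_l=(S_lM)_{11}$ and $\Psi=c_0+\sum_lc_l\psi_l$. On the imaginary axis, away from the poles, $\mathrm{Re}\,\Psi=c_0>0$. Suppose that $\Psi$ has no zero in the open right half-plane. Then $1/\Psi$ is stable and has nonnegative real part on the axis, hence in the half-plane. This contradicts $\mathrm{Re}\,\Psi(\mathrm ij+t)\to-\infty$ as $t\downarrow0$. ∎

The constructions below have $r=2$ or $r=3$ inputs. For $n_u>r$, replace each $S$ by $\mathrm{diag}(S,I)$ and each candidate $M$ by $\mathrm{diag}(M,I)$. All the necessary conditions that we use then apply to the leading $r\times r$ block of $K_2$.

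### B. Certificates with two inputs

**Theorem 5** (Lower bound for certified gains). *Let $n_u\ge2$, and let $n,\epsilon,\delta$ be as in Theorem 1. For all $n_c$, $\gamma$ and $s\in(0,\infty]$, the number $N_{\rm cert}$ satisfies (1) with $m=\lfloor n/8\rfloor$.*

*Proof.* Let $\nu$ be as in Lemma 2. For a small $\eta>0$, write
$$M(a,b)=\begin{bmatrix}1&\eta b\\\eta a&1\end{bmatrix},\qquad U=\mathrm{diag}(1,\lambda).$$

*Step 1: eliminating the multiplier gives a product constraint.* For a nonconstant affine function $f(a)=\beta(a-\alpha)$, put $L=2\beta/\eta$ and
$$S^f=I+L^2e_2\,[-\eta\alpha\ \ \ 1].$$
For $\phi\in\Gamma$ and $\xi\in\mathbb C^2$, set $\xi_3=L\bar\phi\,\xi_2$. Using $\mathrm{Re}\,\phi=|\phi|^2$, we obtain
$$\begin{aligned}\mathrm{Re}\,\xi^*\big((1-\phi)I+\phi S^f\big)MU\xi={}&|\xi_1|^2+\lambda|\xi_2|^2+\eta(a+\lambda b)\,\mathrm{Re}(\bar\xi_1\xi_2)\\&+2f(a)\,\mathrm{Re}(\bar\xi_3\xi_1)+\lambda(1-\eta^2\alpha b)|\xi_3|^2.\end{aligned}\tag{8}$$
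Regard the right side as a form in three independent variables. If $f(a)^2<\lambda$, it is positive definite at $\eta=0$, and hence for small $\eta$.

Conversely, suppose that (8) is positive at $\phi=1$ and $\xi=(f(a),-1/L)$. For $(a,b)\in[0,2]^2$, this gives
$$f(a)^2-c\eta^2<\lambda(1+c\eta^2),\tag{9}$$
where $c$ depends only on $f$.

Exchanging the two inputs defines a matrix $\tilde S^g$ for each nonconstant affine function $g(b)$. The same statements hold for it, with $1/\lambda$ in place of $\lambda$.

Let $S[\mathcal F;g]$ be the resonator bank of $S_0=I$, the matrices $S^f$ for $f$ in a finite set $\mathcal F$, and $\tilde S^g$. It has two properties.

- **(P1)** If $\max_{f\in\mathcal F}|f(a)g(b)|<1$, then $M(a,b)$ passes $S[\mathcal F;g]$ when first $\eta$ and then $\mu$ are small. To see this, choose $\lambda$ with $\max_ff(a)^2<\lambda<g(b)^{-2}$, and use Lemma 5(i).
- **(P2)** If $(a,b)\in[0,2]^2$ and $M(a,b)$ passes $S[\mathcal F;g]$, then $|f(a)g(b)|\le1+O(\eta^2)$ for all $f\in\mathcal F$, uniformly in $a$, $b$ and $\mu$. To see this, multiply (9) by its counterpart for $g$ if both left sides are positive. Otherwise, $f(a)g(b)=O(\eta)$.

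*Step 2: the candidates.* The function $F(a)=a/(2a-1)$ is strictly convex on $[1,2]$, with values in $[2/3,1]$ and slopes in $[-1,0)$. Divide $[1,2]$ into $\nu$ equal cells, with midpoints $a_i$.

The line through the endpoints of the graph of $F$ over cell $j$ is at least $F$ on that cell, and strictly below $F$ on the rest of $[1,2]$. It is at least $-1/3$ on all of $[1,2]$. Raising it by a small constant $c_0>0$ gives an affine function $f_j$ with
$$f_j\ge F+c_0\ \text{ on cell }j,\qquad|f_j(a_i)|<F(a_i)\ \text{ for }i\ne j.$$
Put $g(b)=2-b$, so that $F(a)g(1/a)=1$. Choose $b_i$ slightly below $1/a_i$, so that
$$a_ib_i<1,\qquad|f_j(a_i)g(b_i)|<1\ \text{ for }j\ne i.$$
The $i$th candidate is $M(a_i,b_i)$.

*Step 3: the scenarios.* The first gate is the bank of Step 1 for the functions $a\mapsto a$ and $b\mapsto b$. Four constant gates impose $1<a<2$ and $0<b<2$. They come from Lemma 4 at $M_0=I$. We take $\ell=(-\eta,1)$ and $(2\eta,-1)$ for column one, and $\ell=(1,0)$ and $(-1,2\eta)$ for column two, with $\ell_0$ the value at $\eta=0$.

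The scenario $q_J$ is given by $S[\{f_j\}_{j\in J};g]$. All degrees are at most $4(m+1)\le n$.

Choose $\eta$ small, and then $\mu$ small. By (P1) and Lemma 4, candidate $i$ passes all gates, and all $q_J$ with $i\notin J$. Realize these scenarios by Lemma 3. Every $\Pi_i$ is then admissible.

*Step 4: property (G).* Let $K$ be certified for all gates. By Lemma 3, $K_2$ passes them. The first gate, at $\omega=\infty$, shows that $K_2$ has positive diagonal. After positive scaling of its columns, $K_2=M(a,b)$ with $1<a<2$ and $0<b<2$.

By (P2), $b\le1/a+O(\eta^2)$. If $a$ lies in cell $j$, then
$$f_j(a)g(b)\ge(F(a)+c_0)\big(1/F(a)-O(\eta^2)\big)\ge1+c_0-O(\eta^2).$$
For $\eta$ small, independently of $K$, (P2) shows that $K_2$ passes no $q_J$ with $j\in J$. Hence $K$ is certified for none of them, and Lemma 2 applies. ∎

**Remark 1.** Carry out this construction with $\nu=3$, and keep only the gates and $q_{\{2\}}$. The certified gains include candidates 1 and 3, but none has $a$ in the middle cell. The set of gains feasible for (4) is thus disconnected. Unlike the single-input case, it is not a continuous image of any convex set.

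### C. Integrity with three inputs

By Theorem 4, the loss with two inputs can be avoided if integrity is all that is required. With three inputs it cannot.

**Theorem 6** (Lower bound for integrity). *Let $n_u\ge3$ and $s=\infty$, and let $n,\epsilon,\delta$ be as in Theorem 1. For all $n_c$ and $\gamma$, the number $N_{\rm int}$ satisfies (1) with $m=\lfloor n/8\rfloor$.*

*Proof.* After positive scaling of its columns, write a matrix with positive first row as $M$ below, and define $M(t)$ by
$$M=\begin{bmatrix}1&1&1\\a_1&a_2&a_3\\b_1&b_2&b_3\end{bmatrix},\qquad M(t)=\begin{bmatrix}1&1&1\\t&1&t\\t^2&t&1\end{bmatrix}.$$
Put $M_0=M(2)$, which has determinant $3$. The family $M(t)$ is an instance of Maclaurin's construction of a conic: two vertices of a triangle slide on lines, its sides turn about fixed points, and the third vertex traces a parabola.

*Step 1: the gates.* Let $\rho\in(0,1]$ be small. Lemma 4 provides eight gates for the following inequalities.

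| Inequality | $k$ | $\ell_0$ | $\ell_0M_0$ |
|---|---|---|---|
| $M_{1k}>0$ | $1,2,3$ | $(1,0,0)$ | $(1,1,1)$ |
| $a_1>0$ | $1$ | $(0,1,0)$ | $(2,1,2)$ |
| $a_2>1$ | $2$ | $(-1,1,0)$ | $(1,0,1)$ |
| $b_3<1$ | $3$ | $(1,0,-1)$ | $(-3,-1,0)$ |
| $(2-\rho)^2<b_1<(2+\rho)^2$ | $1$ | $\pm(-4,0,1)$ | $\pm(0,-2,-3)$ |

These gates have positive determinant, so integrity for them also forces $\det M>0$. By Cramer's rule, the last statement of Lemma 4 then provides three more gates.

| Inequality | $k$ | $\ell_0$ | $\ell_0M_0^{-T}$ |
|---|---|---|---|
| $a_2+b_2<a_3+b_3$ | $1$ | $(0,-1,1)$ | $(0,1,-1)$ |
| $a_3<a_1$ | $2$ | $(0,0,1)$ | $(1/3,0,-1/3)$ |
| $a_2b_1<a_1b_2$ | $3$ | $(1,0,0)$ | $(-1,2,0)$ |

If $K$ has integrity for all eleven gates, then $M=K_2$ satisfies all these inequalities. It follows that $b_2<a_3+b_3-a_2<a_3<a_1$, and so
$$b_1<a_2b_1<a_1b_2<a_1^2.\tag{10}$$

Conversely, the following perturbation of $M(t)$ satisfies all eleven inequalities when $|t-2|<\rho$ and $\eta>0$ is small:
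$$(a_1,b_1)=\Big(t,\ \frac{t(t-5\eta)}{1+\eta}\Big),\quad(a_2,b_2)=(1+\eta,\ t-4\eta),\quad(a_3,b_3)=(t-\eta,\ 1-\eta).\tag{11}$$
For small $\rho$, it therefore passes every gate.

*Step 2: the scenarios $q_J$.* Divide $[2-\rho,2+\rho]$ into $\nu$ cells, with midpoints $\tau_j$ and half-width $h=\rho/\nu$. Put $\ell_j=(\tau_j^2-h^2,\,-2\tau_j,\,1)$ for $1\le j\le\nu$, and
$$S_0=\begin{bmatrix}e_1^T\\R\end{bmatrix},\qquad S_j=\begin{bmatrix}\ell_j\\R\end{bmatrix},\qquad R=\begin{bmatrix}-2&L&0\\3&0&L\end{bmatrix}M_0^{-1},$$
where $L>0$ is fixed below. The scenario $q_J$ is given by the resonator bank of $S_0$ and the $S_j$ with $j\in J$. Its degree is at most $6m\le n$.

*Step 3: admissibility.* Let $M=M(\tau_i)$ and $G=S_iM$. As $\rho\to0$ with $L$ fixed,
$$G\to\begin{bmatrix}0&2&-3\\-2&L&0\\3&0&L\end{bmatrix},$$
uniformly in $i$ and $\nu$. Put $U_{11}=1$ and $U_{kk}=-G_{k1}/G_{1k}$ for $k=2,3$. For small $\rho$ we have $0<U\le2I$, and the lower $2\times2$ block of $\mathrm{He}(GU)$ is at least $LI$.

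Fix $j\ne i$ and $\phi\in\Gamma$. Set $\Delta=|\tau_i-\tau_j|\ge2h$ and $\chi=1-|\phi|^2+|\phi|^2\Delta^2>0$. Consider
$$\mathrm{He}\big[((1-\phi)S_0+\phi S_j)MU\big].\tag{12}$$
Its lower block is the one just bounded. Its $(1,1)$ entry is
$$2\big(1-|\phi|^2+|\phi|^2(\Delta^2-h^2)\big)\ge\tfrac32\chi .$$
By the choice of $U$, its $(1,k)$ entry for $k=2,3$ is
$$\big((1-\phi)(e_1^T-\ell_i)+\phi(\ell_j-\ell_i)\big)Me_k\,U_{kk}.$$
Here $|1-\phi|^2=1-|\phi|^2$ and $|\ell_j-\ell_i|\le7\Delta$, while $\ell_i$, $M$ and $U$ are bounded by absolute constants. The squared moduli of these two entries thus sum to at most $c\chi$, with $c$ an absolute constant.

Fix $L=c$, and then fix $\rho$. The Schur complement of the lower block is at least $\chi/2$, so (12) is positive definite.

By compactness of $\Gamma$, this remains true for the perturbation (11) with $t=\tau_i$ and $\eta$ small. Take that matrix as candidate $i$. For small $\mu$, Lemma 5(i) shows that it passes every $q_J$ with $i\notin J$. After realization by Lemma 3, each $\Pi_i$ is admissible.

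*Step 4: property (G).* Let $K$ have integrity for all gates, and let $M$ be $K_2$ with scaled columns. The number $\tau=\sqrt{b_1}$ lies in some cell $j$, and $a_1>\tau$ by (10). Hence
$$(S_jM)_{11}=\tau_j^2-h^2-2\tau_ja_1+\tau^2<(\tau-\tau_j)^2-h^2\le0,$$
whereas $(S_0M)_{11}=1$.

For every $J\ni j$, Lemma 5(ii) gives a zero $\zeta_0$ of $(SK_2)_{11}$ with $\mathrm{Re}\,\zeta_0>0$. Mode $\{1\}$ then has a solution with $p_1=\mathrm e^{\zeta_0t}$, so $K$ lacks integrity for $q_J$. Lemma 2 applies. ∎

**Remark 2.** The failure in Step 4 is visible in the saturated loop itself. Take $\sigma=p=\bar u_1e_1$ and the constant input $w=-(S(0)^{-1}\sigma+K_2p)/\kappa$. These values define an equilibrium at which only the first input saturates. The dynamics near it are those of mode $\{1\}$, so the equilibrium is unstable.

## V. Example

We show that sharing the multiplier can harm the designed loop, as well as the bound reported for it.

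Let $n_u=n_c=1$, $\bar u=1$ and $s=\infty$, with the controller $\dot x_c=-x_c+v_1$, $u=x_c+y+v_2$. For $\rho\ge6$, consider the three plants $y=Tw$, $z=R(y-\sigma)$ with
$$(T,R)=(1,1),\qquad\Big(\frac\rho{\zeta+1},\ \frac1\rho\Big),\qquad\Big(\frac1\rho,\ \frac{\rho\zeta}{\zeta+\rho^2}\Big).$$

**Proposition 4.** *With separate multipliers, $D_{aw}=0$ is certified for all three plants at every $\gamma>1$. With a shared multiplier, every feasible point whose $\gamma$ is within a factor two of the infimum yields a true $\mathcal L_2$ gain above $\rho/40$ on the first plant.*

*Proof.* Write
$$H=U\Big(K_2+\frac{K_1}{\zeta+1}\Big)=\frac{h_\infty\zeta+h_0}{\zeta+1}.$$
Condition (5) becomes
$$|T|^2+|RH|^2/\gamma^2<2\,\mathrm{Re}\,H.\tag{13}$$
Each plant has $\|T\|_\infty\|R\|_\infty=1$. Taking $H=U=\|T\|_\infty^2$ proves the first claim.

With a shared multiplier, $H$ is the same for all three plants. The choice $h_\infty=1$, $h_0=\rho^2$ gives $|T|^2\le\mathrm{Re}\,H$ and $|RH|^2\le\rho^2\,\mathrm{Re}\,H$ for each of them. The infimum of $\gamma$ is therefore at most $\rho$.

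Take any feasible point with $\gamma\le2\rho$. In (13), the second plant at $\omega=0$ gives $h_0>\rho^2/2$, and the third at $\omega=\infty$ gives $0<h_\infty<8$. Thus $k=h_0/h_\infty>\rho^2/16>2$. On the first plant, the loop is
$$\dot x_c=-x_c-(k-1)\,\mathrm{dz}(x_c+w),\qquad z=w-\mathrm{sat}(x_c+w).$$
Apply $w=2$ on $[0,1/k]$, and $w=0$ afterwards. During the pulse, $x_c(t)=-(1-1/k)(1-\mathrm e^{-kt})$, so $0.31<|x_c(1/k)|<1$. After the pulse the input does not saturate, and $z=-x_c$ decays at rate one. Hence
$$\frac{\|z\|_2^2}{\|w\|_2^2}\ge\frac{0.31^2/2}{4/k}>\frac{0.31^2\rho^2}{128}>\Big(\frac\rho{40}\Big)^2.\qquad∎$$

## VI. Conclusions

We have studied the cost in samples of treating the sector multiplier as a certificate in static anti-windup synthesis. With one input, the multiplier can be freed while keeping convexity at each performance level and a sample bound independent of the plant. With two or more inputs and the global sector condition, the worst-case cost over admissible distributions is $\Theta(\epsilon^{-1}\ln(n/(\epsilon\delta)))$, for fixed $n_u$ and $n_c$. From three inputs on, this cost is unavoidable even if only integrity is required.

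The lower bounds use a proportional controller and sharply resonant plants, and a particular application may need fewer samples. In the regional case our bounds match in $\epsilon$ and $\delta$, but the dependence on $n$ is only located between $\ln n$ and $n^2\ln n$. The sharp dependence on $n_u$ and $n_c$, and the computational complexity of (4), are not settled here.
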